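# A sharp criterion for the time-optimality of auxostat controls in a trait-structured chemostat model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time problem of Alvarez-Latuz, Bayen and Coville, in which the dilution rate of a chemostat is used to bring the mean half-saturation constant of a population below a threshold $k_0$. The kinetics is of Monod type, with a common maximal growth rate and half-saturation constants in $[r_0,r_1]$, and the dilution bound is large enough to hold the substrate at any level.

Without mutation, we give an explicit inequality that is necessary and sufficient for the optimal controls to consist, for all initial data, of one bang arc followed by an auxostat. It holds for all input concentrations exactly when $\sqrt{r_1}\le\sqrt{r_0}+\sqrt{k_0}$. On the invariant set of the system, it can be replaced by an explicit lower bound on the input concentration.

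Under either condition, for $H^1$ data and a mutation rate $\alpha$ that is small in terms of the data, every optimal control has at most one switching time, and a fixed set point is optimal up to $O(\alpha^2)$. For a monotone one-dimensional trait, we obtain the one-switch structure at every mutation rate. This last result concerns first entry into the target within a bounded time, on the invariant set, with a large input concentration.

## 1. Introduction

### 1.1. General context

The dilution rate of a chemostat determines the substrate level, and the substrate level determines how fast efficient strains displace the others. It is therefore natural to ask which dilution policy selects fastest. We consider this question for the system

$$
\begin{cases}
\partial_t f=(\mu(s(t),z)-u(t))f+\alpha\Delta f & t>0,\ z\in\Omega,\\
\dot s=-\int_\Omega\mu(s,z)f(t,z)\,dz+u(t)(s_{in}-s)& t>0,\\
s(0)=s_0,\quad f(0,\cdot)=f_0,
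\end{cases}
\qquad \mu(s,z)=\frac{s}{r(z)+s},
\tag{1.1}
$$

with Neumann boundary conditions when $\alpha>0$. Here $f$ is the biomass density in the trait $z$, $s$ is the substrate concentration and $u$ is the dilution rate. The constant $\alpha\ge0$ is the mutation rate, and $r(z)$ is the half-saturation constant. Time is scaled so that the maximal growth rate is $1$.

### 1.2. Related work

Trait-structured resource models come from adaptive dynamics [7, 12]. Minimum time selection was first studied for finitely many species.

For two species, Bayen and Mairet [5] proved that a singular feeding strategy is optimal on the invariant set of the system, and also examined other initial conditions. For two strains with Droop kinetics, a bang–singular strategy is derived and supported numerically in [8]. For $n$ species with mutation, Bayen and Mairet [6] obtained necessary conditions and proposed, as a sub-optimal law, a most rapid approach to a singular arc depending on the initial condition. The candidate strategy studied below is of this type. Auxostat feedbacks are used for stabilization in [4].

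The control problem for (1.1) was introduced by Alvarez-Latuz, Bayen and Coville [1]. They proved that an optimal control exists for small $\alpha$, and compared auxostat-type and constant controls numerically. They left open both the optimality conditions and the synthesis. To our knowledge, no synthesis was known for three or more species, even without mutation.

### 1.3. The minimum time control problem

Set
$$
\mathcal K[f]:=\frac{\int_\Omega rf\,dz}{\int_\Omega f\,dz},\qquad \mathcal T_0:=\{f\mid\mathcal K[f]\le k_0\},
$$
and let $\mathcal U$ be the set of measurable controls $u:\mathbb R_+\to[0,u_{max}]$.

**Optimal Control Problem** ([1]). Minimize over $\mathcal U$ the time
$$
T_u:=\inf\{T\ge0\mid f(t,\cdot)\in\mathcal T_0\ \text{for all }t\ge T\}.\tag{1.2}
$$

We denote its value by $T^*_\alpha$. We also use the following variant.

**First Entry Problem.** Minimize over $\mathcal U$ the time $\inf\{t\ge0\mid f(t,\cdot)\in\mathcal T_0\}$.

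### 1.4. Notation and assumptions

- The set $\Omega\subset\mathbb R^d$ is a bounded domain of class $C^1$. Integrals without a domain are over $\Omega$, and $\|\cdot\|_p$ is the $L^p(\Omega)$ norm.
- The function $r$ is Lipschitz on $\bar\Omega$, and $0<r_0:=\min r<k_0<r_1:=\max r$. We set $\sigma_0:=\sqrt{r_0k_0}$.
- We write $m(t):=\int f(t)$, $m_0:=m(0)$, $\mu(s):=\mu(s,\cdot)$ and $\mu_s:=\partial_s\mu=r/(r+s)^2$.
- The *invariant set* is $\{s+m=s_{in}\}$.
- Controls are identified up to null sets. The positive constants $c,C$ may change from line to line.

**Hypothesis 1.1.** One has $s_0\in(0,s_{in})$. The function $f_0\in L^1(\Omega)$ is nonnegative and non-null, and $\mathcal K[f_0]>k_0$. If $\alpha>0$, then $f_0\in H^1(\Omega)$.

**Hypothesis 1.2.** One has $u_{max}\ge\dfrac{s_{in}}{r_0+s_{in}}\max\Big(1,\dfrac{m_0}{s_{in}-s_0}\Big)$.

**Hypothesis 1.3.** One has $\int_{\{r<k_0\}}f_0>0$.

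When $s_0+m_0\le s_{in}$, Hypothesis 1.2 follows from the bound on $u_{max}$ assumed in [1]. When $\alpha=0$, Hypothesis 1.3 is necessary for reaching the target.

### 1.5. Overview of the results and organization

The control that holds the substrate at its current level is
$$
u_h(t):=\frac1{s_{in}-s(t)}\int\mu(s(t))f(t).
$$
For $\sigma>0$, the *bang–auxostat control* with set point $\sigma$ is the feedback
$$
u^\sigma:=\begin{cases}u_{max}&\text{if }s<\sigma,\\ u_h&\text{if }s=\sigma,\\0&\text{if }s>\sigma.\end{cases}
$$

#### 1.5.1. Synthesis without mutation

Define
$$
\mathcal R(\sigma):=\frac{r_1}{(\sqrt{r_0}+\sqrt{k_0})^2}\cdot\frac{\sigma-\sigma_0}{\sigma}\cdot\frac{\sigma+r_0}{\sigma+\sigma_0}\cdot\frac{\sigma+k_0}{\sigma+r_1},
$$
and consider the two conditions

**(A)** $\mathcal R(s_{in})\le1$;

**(B)** $s_0+m_0=s_{in}$ and $s_{in}\ge r_1\big(2+\ln(r_1/\sigma_0)\big)$.

**Theorem 1.1.** *Suppose that $\alpha=0$, that Hypotheses 1.1–1.3 hold, and that (A) or (B) holds. Then (1.2) has an optimal control, and every optimal control coincides on $[0,T_0^*]$ with a bang–auxostat control $u^{\sigma^*}$. The set point belongs to $(\sqrt{r_0k_0},\sqrt{r_1k_0})$ and is the unique positive root of*
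$$
\int\frac{(k_0-r)\,r}{(r+\sigma^*)^2}\,f(T_0^*)=0.
$$

The problem thus reduces to minimizing the function $\sigma\mapsto T_{u^\sigma}$ of one variable. The proof applies unchanged if $f_0\,dz$ is replaced by a finite positive measure, so it also covers any finite number of species. Our second result shows that (A) cannot be improved.

**Theorem 1.2.** *Suppose that $\alpha=0$, that $u_{max}\ge s_{in}/(r_0+s_{in})$, and that (A) fails. Then there are initial data satisfying Hypotheses 1.1–1.3, with $f_0$ Lipschitz and $s_0+m_0<s_{in}$, for which no bang–auxostat control is optimal.*

**Remark 1.** The last three factors of $\mathcal R$ are nonnegative and increasing on $[\sigma_0,+\infty)$, and they tend to $1$. Hence (A) holds for every $s_{in}$ if and only if
$$
\sqrt{r_1}\le\sqrt{r_0}+\sqrt{k_0}.
$$
It holds for every $s_{in}$ and every $k_0$ if and only if $r_1\le4r_0$. The example simulated in [1] has $r_0=1$, $r_1=3$ and $k_0=1.5$, so it satisfies (A). The best set point found there, $1.4$, lies in the interval given by Theorem 1.1.

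Theorems 1.1 and 1.2 are proved in Section 3, using the optimality conditions of Section 2.

#### 1.5.2. Synthesis with mutation

We call a control *bang–singular* on $[0,T]$ if there is $\theta\in[0,T]$ such that:

- $u\equiv0$ or $u\equiv u_{max}$ on $[0,\theta)$;
- if $\theta<T$, then $u$ is continuous on $[\theta,T]$ with values in $(0,u_{max})$.

**Theorem 1.3.** *Suppose that Hypotheses 1.1–1.3 hold with $f_0\in H^1(\Omega)$, and that (A) or (B) holds. There are $\alpha_0,C>0$, depending on the parameters and on the initial data, such that for $0<\alpha<\alpha_0$:*

*(i) Problem (1.2) has an optimal control, and $T_\alpha^*$ equals the minimal first entry time. Moreover, $T_\alpha^*\to T_0^*$ as $\alpha\to0$.*

*(ii) Every optimal control is bang–singular on $[0,T^*_\alpha]$, and $|\dot s|\le C\alpha$ on $(\theta,T_\alpha^*)$.*

*(iii) With $\sigma:=s(\theta)$, one has $T_{u^\sigma}\le T_\alpha^*+C\alpha^2$.*

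For ordered traits, the same structure holds without smallness of $\alpha$. Hypothesis 1.3 is not needed either, so the desired traits may arise through mutation alone.

**Theorem 1.4.** *Let $\Omega$ be an interval, let $r$ be strictly increasing, and let $u_{max}>1$. Let $p_0\in H^1(\Omega)$ be a probability density with $\mathcal K[p_0]>k_0$. For every $\alpha>0$ and $\bar T>0$, there is $S>0$ with the following property. If $s_{in}\ge S$, $s_0\in(0,s_{in})$, $f_0=(s_{in}-s_0)p_0$, and the minimal first entry time $T$ is at most $\bar T$, then every optimal control of the First Entry Problem is bang–singular on $[0,T]$.*

These two theorems are proved in Sections 4 and 5.

## 2. Optimality conditions for (1.1)

Hypotheses 1.1 and 1.2 are assumed throughout this section.

### 2.1. Reformulation of the state equation

Following [1], set $U(t):=\int_0^tu$, $\tilde f:=e^Uf$, $\tilde m:=\int\tilde f$ and $M_0:=s_0+m_0-s_{in}$. Since $s+m-s_{in}=M_0e^{-U}$, system (1.1) is equivalent to
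$$
\partial_t\tilde f=\alpha\Delta\tilde f+\mu(s)\tilde f,\qquad s=s_{in}-e^{-U}(\tilde m-M_0).\tag{2.1}
$$

The Neumann semigroup is a contraction on $L^2$ and on $H^1$, and multiplication by a Lipschitz function is bounded on both spaces. Thus (2.1) is a semilinear equation with a locally Lipschitz nonlinearity in $H^1$, or in $L^1$ when $\alpha=0$.

We have $\tilde m\ge m_0>M_0$ and $\dot s\ge-sm/r_0$. Hence $0<s<s_{in}$, and the solution is global. Moreover,
$$
\frac{\tilde m}{\tilde m-M_0}\le\max\Big(1,\frac{m_0}{s_{in}-s_0}\Big),
$$
so Hypothesis 1.2 gives
$$
u_h=\frac{\int\mu(s)\tilde f}{\tilde m-M_0}\in(0,u_{max}),\qquad \dot s=(s_{in}-s)(u-u_h).\tag{2.2}
$$
In particular, $u^\sigma$ is admissible. Set
$$
\ell:=(s_{in}-s)\min(u_h,u_{max}-u_h)>0.
$$
Then $\dot s\ge\ell$ where $u=u_{max}$, and $\dot s\le-\ell$ where $u=0$.

### 2.2. A maximum principle

Given a control and a final time $T$, define $\chi$ and $G$ by the linear backward problem
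$$
\partial_t\chi=-\alpha\Delta\chi-(\mu(s)-u)\chi+G(t),\qquad G:=\int\mu_s(s)\chi f,\qquad\chi(T)=k_0-r,\tag{2.3}
$$
with Neumann conditions if $\alpha>0$. It has a unique solution in $C([0,T],H^1)$ if $f_0\in H^1$, and in $C([0,T],L^\infty)$ if $\alpha=0$. The *switching function* is
$$
\phi(t):=\int_t^T(s_{in}-s(\tau))G(\tau)\,d\tau.
$$

**Lemma 2.1.** *Let $f_0\in H^1$, $\alpha_n\to\alpha$, $T_n\to T$, and $u_n\to u$ weakly-$*$. Then $f_n$ and $\chi_n$ are bounded in $H^1$ on bounded time intervals. If $t_n\in[0,T_n]$ and $t_n\to t$, then*
$$
(s_n,f_n,\chi_n)(t_n)\to(s,f,\chi)(t)\quad\text{in }\mathbb R\times L^2\times L^2.
$$
*If $\alpha_n=0$ and $f_0$ is only in $L^1$, the states converge in $\mathbb R\times L^1$.*

*Proof.* The control enters (2.1), and the equation for $e^{-U}\chi$, only through $U$. The functions $U_n$ converge locally uniformly. Duhamel's formula and Grönwall's inequality give the $H^1$ bounds. The same tools, applied to differences, give the convergence, because
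$$
\|e^{\alpha_nt\Delta}g-e^{\alpha t\Delta}g\|_2\le(|\alpha_n-\alpha|t)^{1/2}\|\nabla g\|_2.
$$
For $\chi_n$, one uses the time variable $T_n-t$. ∎

By weak-$*$ compactness of $\mathcal U$, the First Entry Problem has a solution whenever the target can be reached.

**Proposition 2.2.** *Let $u$ solve the First Entry Problem, with entry time $T$. Then $u=u_{max}$ on $\{\phi>0\}$ and $u=0$ on $\{\phi<0\}$. Moreover, the state $f_v$ associated with any $v\in\mathcal U$ satisfies*
$$
J(v):=\int(k_0-r)f_v(T)=\int_0^T\phi\,(v-u)\,dt+O\big(\|v-u\|_{L^\infty(0,T)}^2\big),\tag{2.4}
$$
*uniformly for bounded $T$ and $\alpha$.*

*Proof.* We have $J(u)=0$. We also have $J(v)\le0$ for every $v$, since otherwise $f_v$ would enter the target before $T$.

Set $W(t):=\int_0^t(v-u)$. By (2.1), the first variations of $s$ and $f$ are $\varsigma$ and $y-Wf$, where $y(0)=0$ and
$$
\partial_ty=\alpha\Delta y+(\mu(s)-u)y+\mu_s(s)f\varsigma,\qquad\varsigma=(s_{in}-s)W-\int y.
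$$
The nonlinearity in (2.1) is smooth and the semigroup is a contraction. Grönwall's inequality therefore bounds the remainder by $C\|v-u\|_\infty^2$, uniformly in $\alpha$. By (2.3),
$$
\frac d{dt}\int\chi y=G\varsigma+G\int y=-\dot\phi\,W.
$$
Since $J(u)=0$, the first variation of $J$ is $\int\chi(T)y(T)=\int_0^T\phi\,(v-u)\,dt$. This proves (2.4).

As $\mathcal U$ is convex and $u$ maximizes $J$, the last integral is nonpositive for all $v\in\mathcal U$. The first assertion follows. ∎

Multiplying $\chi$, $G$ and $\phi$ by a common positive constant does not affect the sign condition.

### 2.3. Zeros of the switching function

Let $u$ be as in Proposition 2.2, and set $q:=\chi f$. For every Lipschitz function $\zeta$,
$$
\frac d{dt}\int\zeta q=G\int\zeta f+\alpha\int\nabla\zeta\cdot(f\nabla\chi-\chi\nabla f).\tag{2.5}
$$
Consequently,
$$
\dot G=G\int\mu_s(s)f+D\dot s+E,\tag{2.6}
$$
where
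$$
D:=\int\mu_{ss}(s)q,\qquad E:=\alpha\int\nabla\mu_s(s)\cdot(f\nabla\chi-\chi\nabla f).
$$
The functions $D$ and $E$ are continuous, and $E=0$ if $\alpha=0$.

From now on, $\theta$ is the smallest time such that $\phi=0$ on $[\theta,T]$. If $\theta<T$, then $G=0$ on $[\theta,T]$. An *excursion* is an open interval on which $\phi\ne0$ and at both ends of which $\phi=0$.

**Lemma 2.3.** *(a) Every excursion contains a time at which $G=0$ and $-D\ell\le|E|$.*

*(b) Suppose that $\theta>0$, and that either $G(\theta)\ne0$ or $-D(\theta)\ell(\theta)>|E(\theta)|$. Then there are $t_1\in[0,\theta)$ and $\varepsilon\in\{-1,1\}$ such that*
$$
\varepsilon\phi>0\quad\text{and}\quad\varepsilon\dot s\ge\ell\quad\text{on }(t_1,\theta),
$$
*with $t_1=0$ or $\phi(t_1)=0$. Moreover, $\varepsilon G(t)>0$ for $t<\theta$ close to $\theta$.*

*Proof.* (a) Let $\varepsilon$ be the sign of $\phi$ on the excursion. The control is constant there, so $G$ is of class $C^1$ and $\varepsilon\dot s\ge\ell$. At a maximum of $\varepsilon\phi$, we have $G=0$ and $0\le\varepsilon\dot G=D|\dot s|+\varepsilon E$. This implies the inequality.

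(b) If $G(\theta)\neq0$, take for $\varepsilon$ its sign. Otherwise, (a) shows that no excursion is contained in a small neighbourhood of $\theta$. A zero $t<\theta$ of $\phi$ in this neighbourhood would then force $\phi=0$ on $[t,\theta]$, contrary to the definition of $\theta$. So $\phi$ has a constant sign $\varepsilon$ just before $\theta$, and (2.6) gives $\varepsilon\dot G(\theta^-)<0$.

In both cases, let $(t_1,\theta)$ be the maximal interval on which $\varepsilon\phi>0$. ∎

In what follows, the main task is to exclude $\phi(t_1)=0$.

## 3. Optimal synthesis without mutation

### 3.1. A factorization for Monod kinetics

The next lemma is a quantitative form of the variation diminishing property of the kernel $1/(r+\sigma)$; see [10] for the general theory.

**Lemma 3.1.** *Let $k\in(r_0,r_1)$, and let $q\in L^1$ be non-null with $\int q=0$. Suppose that $q\ge0$ on $\{r\le k\}$ and $q\le0$ on $\{r\ge k\}$. Set $F(\sigma):=\int\mu(\sigma)q$. Then there are $\sigma^*\in(\sqrt{r_0k},\sqrt{r_1k})$ and a non-null finite positive measure $\pi$ on $[r_0,k]\times[k,r_1]$ such that*
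$$
F(\sigma^*)-F(\sigma)=\iint\frac{(\sigma-\sigma^*)^2}{(\sigma+a)(\sigma+b)}\,d\pi(a,b),\qquad\sigma\ge0.\tag{3.1}
$$
*In particular, $F'(\sigma)=(\sigma^*-\sigma)\omega(\sigma)$, with $\omega$ continuous and positive on $\mathbb R_+$.*

*Proof.* Let $\nu^\pm$ be the images of $q^\pm dz$ under $r$. They have the same mass $N$, so every continuous $g$ satisfies
$$
\int g(r)\,q=\frac1N\iint(g(a)-g(b))\,d\nu^+(a)\,d\nu^-(b).\tag{3.2}
$$
Thus $F$ is a positive mixture of the functions $\sigma/((\sigma+a)(\sigma+b))$ with $a<k<b$. The derivative of such a function has the sign of $ab-\sigma^2$. Hence $F'$ has a zero $\sigma^*$ in the stated interval.

Now integrate against $q$ the identity
$$
\mu(\sigma)=\mu(\sigma^*)+(\sigma-\sigma^*)\mu_s(\sigma^*)-(\sigma-\sigma^*)^2\frac{\mu_s(\sigma^*)}{\sigma+r}.
$$
The function $\mu_s(\sigma^*)q$ has zero integral and the same signs as $q$. Applying (3.2) to it, with $g(r)=1/(\sigma+r)$, gives (3.1). Differentiation then yields
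$$
\omega(\sigma)=\iint\Big(\frac{\sigma^*+a}{\sigma+a}+\frac{\sigma^*+b}{\sigma+b}\Big)\frac{d\pi(a,b)}{(\sigma+a)(\sigma+b)}>0.\qquad∎
$$

### 3.2. Proof of Theorem 1.1

Let $\alpha=0$. Write $\langle\cdot\rangle_t$ and $\mathrm{Cov}_t$ for the mean and covariance with respect to $p(t):=f(t)/m(t)$. Then
$$
\frac d{dt}\langle\zeta\rangle_t=\mathrm{Cov}_t(\zeta,\mu(s(t))).
$$
We repeatedly use Chebyshev's inequality: two nonincreasing functions of $r$ have nonnegative covariance.

In particular, $\mathcal K[f(t)]$ is strictly decreasing for every control, so (1.2) coincides with the First Entry Problem. The control $u^{s_0}$ reaches the target, because $\int(k_0-r)e^{t\mu(s_0)}f_0>0$ for large $t$ by Hypothesis 1.3. Hence an optimal control exists.

Fix one, and set $T:=T_0^*$. Apply Lemma 3.1 to $q(T)=(k_0-r)f(T)$ with $k=k_0$. This defines $F$ and $\sigma^*>\sigma_0$.

By (2.5), $\partial_tq=Gf$. Hence, on $[\theta,T]$, we have $q=q(T)$, $G=F'(s)$ and $D=F''(s)$. If $\theta<T$, it follows that $s=\sigma^*$ on $[\theta,T]$.

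Set $\Gamma(\tau,\sigma):=\int\mu(\sigma)f(\tau)$. For $t\le\theta$,
$$
q(t)=q(T)-\int_t^\theta G(\tau)f(\tau)\,d\tau,\qquad G(t)=F'(s(t))-\int_t^\theta G(\tau)\,\Gamma_\sigma(\tau,s(t))\,d\tau.\tag{3.3}
$$
If $u=0$ on $(t,\theta)$, then $\dot s=-\Gamma(\cdot,s)$ there, so $\int\mu(s)q$ is constant on that interval. In that case,
$$
P(t):=F(s(\theta))-F(s(t))=-\int_t^\theta G(\tau)\,\Gamma(\tau,s(t))\,d\tau.\tag{3.4}
$$
Conditions (A) and (B) have not been used so far. Theorem 1.1 follows from Proposition 2.2 and the next statement.

**Proposition 3.2.** *Under (A) or (B), the function $\phi$ does not vanish on $[0,\theta)$, and it has the sign of $\sigma^*-s$ there.*

*Proof.* Assume $\theta>0$. If $G(\theta)=0$, then $D(\theta)=F''(\sigma^*)<0$. Hence Lemma 2.3(b) applies in every case, and provides $t_1$ and $\varepsilon$. Since $\varepsilon F'(s(\theta))\ge0$ and $\varepsilon\dot s>0$,
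$$
\varepsilon(\sigma^*-s)>\varepsilon(\sigma^*-s(\theta))\ge0\quad\text{on }[t_1,\theta).
$$

Suppose by contradiction that $\phi(t_1)=0$. By Rolle's theorem and Lemma 2.3(b), $G$ has a last zero $t_*$ in $(t_1,\theta)$, and $\varepsilon G>0$ on $(t_*,\theta)$. Set $\sigma:=s(t_*)$.

*First case: $\varepsilon=1$.* We use a monotone ratio argument, of a kind that is classical for Volterra equations [9]. Here $F'(\sigma)>0$.

Let $\mathbb E_\tau$ be the mean for the probability proportional to $\mu_s(\sigma)f(\tau)\,dz$. Set $h:=1/(\sigma+r)$, so that $\mu_{ss}=-2h\mu_s$. The functions $h$, $k_0-r$ and $f(T)/f(\tau)$ are all decreasing functions of $r$. Therefore
$$
-\frac{F''(\sigma)}{2F'(\sigma)}=\frac{\mathbb E_T[(k_0-r)h]}{\mathbb E_T[k_0-r]}>\mathbb E_T[h]\ge\mathbb E_\tau[h]=-\frac{\Gamma_{\sigma\sigma}(\tau,\sigma)}{2\Gamma_\sigma(\tau,\sigma)}.
$$
Together with (3.3), this gives
$$
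D(t_*)=F''(\sigma)-\int_{t_*}^\theta G(\tau)\Gamma_{\sigma\sigma}(\tau,\sigma)\,d\tau<\frac{F''(\sigma)}{F'(\sigma)}\,G(t_*)=0.
$$
By (2.6), $\dot G(t_*)<0$. This contradicts $G>0$ on $(t_*,\theta)$.

*Second case: $\varepsilon=-1$ and (A) holds.* Here $\sigma^*<\sigma<s_{in}$. We have
$$
\mu_s(\sigma)\le\beta(\sigma)\mu(\sigma),\qquad\beta(\sigma):=\frac{r_1}{\sigma(\sigma+r_1)}.
$$
Since $G<0$ on $(t_*,\theta)$, formulas (3.3) and (3.4) give
$$
-F'(\sigma)\le\beta(\sigma)P(t_*)\le\beta(\sigma)\big(F(\sigma^*)-F(\sigma)\big).
$$

On the other hand, the logarithmic derivative of the integrand in (3.1) is
$$
\frac2{\sigma-\sigma^*}-\frac1{\sigma+a}-\frac1{\sigma+b}.
$$
As $\sigma^*>\sigma_0$, $a\ge r_0$ and $b\ge k_0$, it is strictly larger than
$$
\Lambda(\sigma):=\frac2{\sigma-\sigma_0}-\frac1{\sigma+r_0}-\frac1{\sigma+k_0}=\frac{(\sqrt{r_0}+\sqrt{k_0})^2(\sigma+\sigma_0)}{(\sigma-\sigma_0)(\sigma+r_0)(\sigma+k_0)}.
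$$
Hence $-F'(\sigma)>\Lambda(\sigma)(F(\sigma^*)-F(\sigma))$, and so $\beta(\sigma)>\Lambda(\sigma)$. But $\beta/\Lambda=\mathcal R$, and $\mathcal R(\sigma)\le\mathcal R(s_{in})\le1$. This is a contradiction.

*Third case: $\varepsilon=-1$ and (B) holds.* Now $m=s_{in}-s$, so $Gf=-\dot\phi\,p$. An integration by parts in (3.3) gives, for $t\in[t_1,\theta]$,
$$
\int\zeta q(t)=\int\zeta q(T)+|\phi(t)|\langle\zeta\rangle_t+\int_t^\theta|\phi(\tau)|\,\mathrm{Cov}_\tau\big(\zeta,\mu(s(\tau))\big)\,d\tau.\tag{3.5}
$$

Suppose first that $s(t_1)\ge r_1$. Then $\zeta=\mu_s(s(t_1))$ is nondecreasing in $r$, and (3.5) gives $G(t_1)\le F'(s(t_1))<0$. Thus $\dot\phi(t_1)>0$. This is impossible, since $\phi(t_1)=0$ and $\phi<0$ on $(t_1,\theta)$.

Suppose now that $s(t_1)<r_1$. Taking $\zeta=\mu(s(t))$ in (3.5) yields
$$
P(t)=|\phi(t)|\langle\mu(s(t))\rangle_t+\int_t^\theta|\phi(\tau)|\,\mathrm{Cov}_\tau\big(\mu(s(t)),\mu(s(\tau))\big)\,d\tau.
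$$
The covariance lies between $0$ and $\langle\mu(s(\tau))\rangle_\tau$. The lower bound gives $|\phi(t)|\langle\mu(s(t))\rangle_t\le P(t)\le P(t_1)$. The upper bound, used at $t=t_1$, then gives
$$
0<P(t_1)\le(\theta-t_1)P(t_1).
$$
However, $-\dot s\ge(s_{in}-r_1)s/(s+r_1)$ on $(t_1,\theta)$. By (B),
$$
\theta-t_1\le\frac1{s_{in}-r_1}\int_{\sigma_0}^{r_1}\Big(1+\frac{r_1}x\Big)dx<\frac{r_1(1+\ln(r_1/\sigma_0))}{s_{in}-r_1}\le1,
$$
which is again a contradiction.

Hence $\phi(t_1)\ne0$, and so $t_1=0$. ∎

### 3.3. Proof of Theorem 1.2

We use a small inoculum dominated by the least efficient strain. It then pays to raise the substrate first, so that the biomass which later depletes it grows sooner.

*Step 1: choice of the data.* Since (A) fails, there is $s_0\in(\sigma_0,s_{in})$ with $\beta(s_0)>\Lambda(s_0)$. Set
$$
F_\infty(\sigma):=\frac\sigma{\sigma+r_0}-\frac\sigma{\sigma+k_0},\qquad g:=F_\infty'+\beta\,\big(F_\infty(\sigma_0)-F_\infty\big).
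$$
The difference $F_\infty(\sigma_0)-F_\infty(\sigma)$ is a positive multiple of $(\sigma-\sigma_0)^2/((\sigma+r_0)(\sigma+k_0))$, whose logarithmic derivative is $\Lambda$. Hence $g(s_0)>0$. We can therefore fix $\delta\in(0,s_{in}-s_0)$ so small that
$$
I:=\int_{\sigma_0}^{s_0}\frac{(s_{in}-\sigma)(\sigma+r_1)\,g(\sigma)}{\sigma\,(\delta+s_0-\sigma)}\,d\sigma>0.
$$

For large $n$, let $\rho_1,\rho_2,\rho_3$ be the probability densities proportional to
$$
(r_0+\tfrac1n-r)_+,\qquad\big((r-k_0)(k_0+\tfrac1n-r)\big)_+,\qquad(r-r_1+\tfrac1n)_+.
$$
Take $f_0:=\eta_n\rho_1+\frac1n\rho_2+\delta\rho_3$, where $\eta_n\in(0,1/n)$ is chosen in Step 2. For large $n$, Hypotheses 1.1–1.3 hold and $s_0+m_0<s_{in}$.

*Step 2: properties of an optimal bang–auxostat control.* Suppose that such a control is optimal. By Proposition 2.2 and the identity $G(T)=F'(s(T))$, there are three possibilities:

- $s$ is constant near $T$. Then $\phi=0$ near $T$, so $s(T)=\sigma^*$.
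- $u\equiv0$ on $[0,T]$. Then $G(T)\le0$, so $\sigma^*\le s(T)\le s_0$.
- $u\equiv u_{max}$ on $[0,T]$. Then $G(T)\ge0$, so $s_0\le s(T)\le\sigma^*$.

Since $s$ is monotone, it stays in $[\sigma_0,s_{in}]$ in all three cases. The ratio of the masses of $|q(T)|$ on the supports of $\rho_3$ and $\rho_2$ is therefore at most $C_ne^{-cT}$, with constants independent of $\eta_n$.

Also, $\int q(T)=0$ and $0\le\mu\le1$ imply $\eta_ne^T\ge c$. We can thus choose $\eta_n$ so small that the above ratio is at most $1/n$.

*Step 3: contradiction.* Assume that a bang–auxostat control is optimal for infinitely many $n$. Normalize $\chi$ so that $\int q(T)^+=1$. By Step 2, the image of $q(T)\,dz$ under $r$ converges to the difference of the Dirac masses at $r_0$ and $k_0$. Hence $F\to F_\infty$ in $C^1_{loc}(\mathbb R_+)$, and $\sigma^*\to\sigma_0<s_0$.

The control therefore starts with an arc $u=0$. Its duration is bounded, because $-\dot s\ge\delta\sigma_0/(\sigma_0+r_1)$ on it. Since $T\to+\infty$, this arc is $[0,\theta]$, with $\theta<T$ and $s(\theta)=\sigma^*$.

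On $[0,\theta]$, the mass of $f$ outside the support of $\rho_3$ is $O(1/n)$. Uniformly on this interval and for $\sigma\in[\sigma_0,s_0]$, we get
$$
\Gamma_\sigma(\tau,\sigma)=\beta(\sigma)\Gamma(\tau,\sigma)+o(1),\qquad-\dot s=\frac{s\,(\delta+s_0-s)}{s+r_1}+o(1).
$$
The function $G$ is uniformly bounded, by (3.3) and Grönwall's inequality. So (3.3) and (3.4) give $G=g(s)+o(1)$.

Taking $s$ as the variable of integration in the definition of $\phi$, we obtain $\phi(0)\to I>0$. By Proposition 2.2, this is incompatible with $u=0$ near $t=0$. ∎

## 4. Optimal synthesis for small mutation rates

### 4.1. Staying in the target

With mutation, $\mathcal K[f(t)]$ need not decrease, and the constraint in (1.2) bears on an infinite time interval. The following estimate is uniform in time.

**Lemma 4.1.** *Let $\alpha_n>0$ tend to $0$, and let $\sigma_n\to\sigma>0$. Let $g_n\ge0$ be bounded in $H^1$ and converge in $L^2$ to $g$, where $\mathcal K[g]=k_0$ and $\int_{\{r<k_0\}}g>0$. Set $y_n(t):=e^{t(\alpha_n\Delta+\mu(\sigma_n))}g_n$. Then there is $c>0$ such that, for large $n$,*
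$$
\mathcal K[y_n(t)]\le\mathcal K[g_n]-c\min(t,1)\quad\text{for all }t\ge0.
$$

*Proof.* The derivative of $\mathcal K[y_n]$ is the covariance of $r$ and $\mu(\sigma_n)$ under $y_n/\|y_n\|_1$, minus $\alpha_n\int\nabla r\cdot\nabla y_n/\|y_n\|_1$. On bounded intervals, it converges uniformly to a negative continuous function. It thus suffices to find $t_0$ and $k'<k_0$ such that $\mathcal K[y_n(t)]\le k'$ for $t\ge t_0$ and large $n$. We drop the index $n$.

*Step 1: lower bounds.* Choose a ball $B\Subset\Omega$ with $\int_Bg>0$ and $k_1:=\max_{\bar B}r<k_0$. Fix $k_1<k_2<k_3<k_0$.

Without changing $\mathcal K[y]$, replace $\mu(\sigma_n)$ by $V:=\mu(\sigma_n)-\sigma_n/(\sigma_n+k_1)$. Then $|V|\le1$, $V\ge0$ on $B$, and $V\le-3\gamma$ on $\{r\ge k_2\}$, for a fixed $\gamma>0$.

Let $(\lambda_B,e_B)$ be the first Dirichlet eigenpair of $B$, with $e_B>0$. Then
$$
\frac d{dt}\int_Bye_B\ge-\alpha\lambda_B\int_Bye_B,
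$$
so $\|y(t)\|_1\ge ce^{-\gamma t}$ for large $n$.

The generator is self-adjoint, so $t\mapsto\ln\|y(t)\|_2$ is convex. With the lower bound, this gives
$$
\|y(\tau)\|_2\le Ce^{\gamma(t-\tau)}\|y(t)\|_2,\qquad0\le\tau\le t.\tag{4.1}
$$
Convexity also shows that $(\alpha\|\nabla y\|_2^2-\int Vy^2)/\|y\|_2^2$ is nonincreasing. Hence $\alpha\|\nabla y\|_2^2\le C\|y\|_2^2$. Nash's inequality $\|y\|_2^{1+2/d}\le C\|y\|_{H^1}\|y\|_1^{2/d}$ then gives
$$
\|y(t)\|_2\le C\alpha^{-d/4}\|y(t)\|_1.\tag{4.2}
$$

*Step 2: a weighted estimate.* We use Agmon's method [2]. Let $\xi$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $\{r\le k_2\}$ and to $1$ on $\{r\ge k_3\}$. Fix $\delta>0$ with $\delta^2\|\nabla\xi\|_\infty^2\le\gamma$, and set $w:=e^{\delta(\xi-1)/\sqrt\alpha}$. Then
$$
\begin{aligned}
\frac12\frac d{dt}\|wy\|_2^2&=-\alpha\|\nabla(wy)\|_2^2+\int(\delta^2|\nabla\xi|^2+V)w^2y^2\\
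&\le-2\gamma\|wy\|_2^2+Ce^{-2\delta/\sqrt\alpha}\|y\|_2^2.
\end{aligned}
$$
Integrating and using (4.1), we find
$$
\|wy(t)\|_2\le Ce^{-2\gamma t}+Ce^{-\delta/\sqrt\alpha}\|y(t)\|_2.
$$
Since $w=1$ on $\{r\ge k_3\}$, the lower bound on $\|y\|_1$ and (4.2) yield
$$
\mathcal K[y(t)]\le k_3+Ce^{-\gamma t}+C\alpha^{-d/4}e^{-\delta/\sqrt\alpha}.
$$
This provides $t_0$ and $k'$. ∎

### 4.2. Proof of Theorem 1.3

It is enough to show that every sequence $\alpha_n\to0$, with any choice of optimal first entry controls $u_n$, has a subsequence along which the conclusions hold with a fixed constant.

*Step 1: convergence.* For $\alpha=0$, an optimal trajectory satisfies $\mathcal K<k_0$ at all times after $T_0^*$. By Lemma 2.1, the target can be reached for small $\alpha$, and the minimal entry times $T_n$ satisfy $\limsup T_n\le T_0^*$.

Along a subsequence, $u_n\to u$ weakly-$*$ and $T_n\to T$. The limit state solves (1.1) with $\alpha=0$ and is in the target at time $T$. So $T=T_0^*$ and $u$ is optimal.

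Let $\phi,\theta,F,\sigma^*$ be associated with $u$. By Lemma 2.1, the functions $\phi_n,G_n,D_n,\ell_n$ converge to $\phi,G,D,\ell$ along convergent sequences of times. Moreover,
$$
\ell_n\ge c,\qquad|E_n|\le C\alpha_n.
$$

*Step 2: proof of (i).* After $T_n$, hold the substrate at $s_n(T_n)$. Lemma 4.1 with $g_n=f_n(T_n)$ shows that the state remains in the target. Hence $T^*_{\alpha_n}=T_n$, which proves (i). In particular, for small $\alpha$, every optimal control of (1.2) solves the First Entry Problem.

*Step 3: proof of (ii).* We claim that
$$
a_n\le t_n,\quad\phi_n(a_n)=0,\quad G_n(t_n)=0\quad\Longrightarrow\quad D_n(t_n)\to F''(\sigma^*)<0.\tag{4.3}
$$
Indeed, let $(a,t)$ be a limit point of $(a_n,t_n)$. Then $\phi(a)=0$, so $t\ge a\ge\theta$ by Proposition 3.2. Therefore $F'(s(t))=G(t)=0$, which gives $s(t)=\sigma^*$ and $D(t)=F''(\sigma^*)$.

By (4.3) and Lemma 2.3(a), $\phi_n$ has no excursion for large $n$. Its zero set is thus an interval $[\theta_n,T_n]$, and $u_n\equiv0$ or $u_n\equiv u_{max}$ on $[0,\theta_n)$.

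If $\theta_n<T_n$, then $G_n=0$ on $[\theta_n,T_n]$, and $D_n\le-c$ there by (4.3). On this interval, (2.6) and (2.2) give
$$
\dot s_n=-\frac{E_n}{D_n}=O(\alpha_n),\qquad u_n=u_{h,n}-\frac{E_n}{(s_{in}-s_n)D_n}.\tag{4.4}
$$
This control is continuous. It lies in $(0,u_{max})$ because $|\dot s_n|<\ell_n$.

*Step 4: proof of (iii).* Let $v_n$ be the bang–auxostat control with set point $s_n(\theta_n)$. It agrees with $u_n$ before $\theta_n$.

By (4.4), the two substrates differ by $O(\alpha_n)$ on $[0,T_n]$. By (2.1), so do the two functions $\tilde f$, in $L^2$. Then (2.2) gives $\|v_n-u_n\|_{L^\infty(0,T_n)}=O(\alpha_n)$.

Since $\phi_n\,(v_n-u_n)=0$, formula (2.4) yields
$$
\mathcal K[f_{v_n}(T_n)]\le k_0+C\alpha_n^2.
$$
Lemma 4.1 with $g_n=f_{v_n}(T_n)$ gives $T_{v_n}\le T_n+C\alpha_n^2$. ∎

## 5. Ordered traits and arbitrary mutation rates

This section proves Theorem 1.4. Hypotheses 1.1 and 1.2 hold, and $m=s_{in}-s$. We take $S\ge2r_1$. All constants are independent of $s_{in}$, $s_0$ and the control.

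Let $\mathcal C$ be the set of $y\in C(\bar\Omega)$ for which there is no pair $z<z'$ with $y(z)<0<y(z')$. We use Sturm's theorem in the following form [3, 11].

*Let $y$ solve $\partial_ty=\alpha y_{zz}+V(t,z)y$ on an interval, with Neumann conditions, $V$ bounded, and $y(0)$ continuous and non-null. Then $y(t)$ has finitely many zeros for each $t>0$. If $y(0)\in\mathcal C$, then $y(t)\in\mathcal C$.*

*Step 1: representation of $G$.* Let $\mathcal S(\tau,t)$, for $\tau\ge t$, be the evolution operator of this equation with $V=\mu(s(\cdot))$. Set
$$
y(t):=\mathcal S(t,0)p_0,\qquad\psi(t):=\mathcal S(T,t)^*(k_0-r),\qquad F(t,\sigma):=\int\mu(\sigma)\psi(t)y(t).
$$
The integral $\int\psi(t)y(t)$ is constant in $t$, and it vanishes at $t=T$.

Divide $\chi$ by $m_0e^{-U(T)}$. Duhamel's formula for (2.3), together with $\dot\phi=-mG$, gives
$$
q(t)=\psi(t)y(t)+\int_t^T\dot\phi(\tau)\,\frac{y(t)\,\mathcal S(\tau,t)^*1}{\int y(\tau)}\,d\tau.
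$$
Hence
$$
G(t)=F_\sigma(t,s(t))+\int_t^T\dot\phi(\tau)\kappa(t,\tau)\,d\tau,\qquad\kappa(t,\tau):=\frac{\int\mathcal S(\tau,t)[\mu_s(s(t))y(t)]}{\int\mathcal S(\tau,t)y(t)}.\tag{5.1}
$$
The logarithmic derivatives in $\tau$ of the numerator and denominator of $\kappa$ lie in $[0,1]$. Thus $|\partial_\tau\kappa|\le\kappa\le1/r_0$. We also claim that
$$
s(t)\ge r_1\quad\Longrightarrow\quad\partial_\tau\kappa(t,\tau)\le0.\tag{5.2}
$$

To see this, let $\tau'>\tau$. The function $\mathcal S(\tau',\tau)^*1$ is nonincreasing in $z$. Indeed, $\mu$ is nonnegative and nonincreasing in $z$, and the Neumann semigroup preserves monotonicity.

For every constant $\lambda$, we thus have $\mathcal S(\tau',\tau)^*1-\lambda\in\mathcal C$. By Sturm's theorem, $\mathcal S(\tau',t)^*1-\lambda\mathcal S(\tau,t)^*1\in\mathcal C$. So the ratio $\mathcal S(\tau',t)^*1/\mathcal S(\tau,t)^*1$ is nonincreasing. If $s(t)\ge r_1$, then $\mu_s(s(t))$ is nondecreasing, and Chebyshev's inequality gives (5.2).

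*Step 2: the moving set point.* Consider the products $\psi(t)y(t)$ obtained from all times $0\le t\le T\le\bar T$ and all potentials with $0\le V\le1$ and $|V_z|\le\|r'\|_\infty/r_0$. Let $\mathcal Q$ be the set of those with zero integral.

These potentials form a weakly-$*$ compact set containing every $\mu(s(\cdot))$. The corresponding $y$ and $\psi$ are bounded in $L^\infty_tH^1_z\cap H^1_tL^2_z$, which embeds compactly in the continuous functions. Hence $\mathcal Q$ is compact in $C(\bar\Omega)$.

By Sturm's theorem, $\psi(t)$ belongs to $\mathcal C$ and has finitely many zeros. Since $y(t)$ is nonnegative and non-null, every element of $\mathcal Q$ is non-null and belongs to $\mathcal C$. So Lemma 3.1 applies to it, for some $k\in(r_0,r_1)$.

By uniqueness, the root $\sigma^*$ depends continuously on the element of $\mathcal Q$. So does
$$
\omega(\sigma)=-\int_0^1F''(\sigma^*+x(\sigma-\sigma^*))\,dx.
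$$
Compactness therefore gives $\sigma^*(t)\in(r_0,r_1)$ and a positive function $\omega$ such that
$$
F_\sigma(t,\sigma)=(\sigma^*(t)-\sigma)\,\omega(t,\sigma),\qquad c\le\omega(t,\sigma)\le C\ \text{ for }\sigma\in[0,r_1].\tag{5.3}
$$
As in (2.5), the $H^1$ bounds give $|\partial_tF_\sigma|\le C$. By (5.3), $\sigma^*(\cdot)$ is Lipschitz with a constant $C$.

*Step 3: the final arc.* On $[\theta,T]$, we have $G=F_\sigma(t,s)$, $D=F_{\sigma\sigma}(t,s)$ and $|E|\le C$. At any time of this interval where $G=0$, it follows that
$$
s=\sigma^*(t),\qquad D\le-c,\qquad\ell\ge c\,s_{in}.
$$
The last bound uses $r_0/(r_0+r_1)\le u_h\le1<u_{max}$.

For large $S$, we thus have $-D\ell>|E|$ at such times. If $\theta<T$, then $\dot s=-E/D$ on $[\theta,T]$, so $u$ is continuous there with values in $(0,u_{max})$.

*Step 4: the initial arc.* Suppose that $\theta>0$. By Step 3, Lemma 2.3(b) applies and provides $t_1$ and $\varepsilon$. Set
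$$
e(t):=\varepsilon(\sigma^*(t)-s(t)).
$$
Since $\varepsilon G(\theta)\ge0$, we have $e(\theta)\ge0$.

Assume by contradiction that $\phi(t_1)=0$. Then $\varepsilon G(t_1)\le0$, and an integration by parts in (5.1) gives
$$
\varepsilon F_\sigma(t_1,s(t_1))\le\int_{t_1}^\theta|\phi(\tau)|\,\partial_\tau\kappa(t_1,\tau)\,d\tau.\tag{5.4}
$$
If $\varepsilon=-1$ and $s(t_1)\ge r_1$, the left-hand side is positive, whereas the right-hand side is nonpositive by (5.2).

In the remaining cases, $s<r_1$ on $[t_1,\theta]$, and also $s>r_0$ if $\varepsilon=-1$. Hence $\varepsilon\dot s\ge c\,s_{in}$ and $\theta-t_1\le C/s_{in}$. For large $S$, the function $e$ is strictly decreasing on $[t_1,\theta]$, so $0\le e\le e(t_1)$ and $e(t_1)>0$. By (5.1) and (5.3),
$$
|G(t)|\le Ce(t_1)+Cs_{in}\int_t^\theta|G(\tau)|\,d\tau.
$$
Grönwall's inequality gives $|G|\le Ce(t_1)$ on $[t_1,\theta]$, and then $|\phi|\le Ce(t_1)$. Inequality (5.4) now implies
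$$
c\,e(t_1)\le\frac{C\,e(t_1)}{s_{in}},
$$
which is false for large $S$. Thus $t_1=0$, and the control is bang–singular. ∎

**Remark 2.** The bound $T\le\bar T$ holds in the setting of the reachability argument of [1]. Fix $s_0$, and suppose that the principal Neumann eigenfunction $\varphi_\sigma$ of $\alpha\Delta+\mu(\sigma)$ satisfies $\mathcal K[\varphi_\sigma]<k_0$ for some $\sigma>0$. The control $u^\sigma$ reaches its set point in time $O(1/s_{in})$, and $\mathcal K[e^{t(\alpha\Delta+\mu(\sigma))}p_0]\to\mathcal K[\varphi_\sigma]$. So $T$ remains bounded as $s_{in}\to+\infty$.

## 6. Concluding remarks and perspectives

Without mutation, and under Hypotheses 1.1–1.3, condition (A) describes exactly when the most rapid approach to an auxostat is optimal from all initial data. Condition (B) shows that a wide range of half-saturation constants is no obstacle on the invariant set, provided the input concentration is large. With mutation, in the settings of Theorems 1.3 and 1.4, the control still switches at most once, and the set point drifts according to $\dot s=-E/D$.

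Several questions remain open:

- We have not determined the optimal control when both (A) and (B) fail, and we do not claim that the optimal set point is unique.
- The threshold $\alpha_0$ in Theorem 1.3 comes from a compactness argument and depends on the initial data.
- Theorem 1.4 concerns first entry only. For large mutation rates, the requirement to stay in the target may act as a state constraint and change the synthesis.
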